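# Coexistence with defectors can stabilize integrated reciprocity when opinions are private and never shared

Claude

*Autonomous unpublished manuscript*

**Abstract**

Introduction: Indirect reciprocity is thought to need a process that aligns opinions, such as gossip or joint observation. If each act has one witness who tells nobody, no uniform cooperative population is evolutionarily stable. Whether a mixed population can be stable was left open.

Methods: We study others-only public goods games with benefit $b$, cost $c$ and group size $N$ in an infinite population under such solitary observation. The witness sees the act and whether the donor is indebted for help received. Mutants may change both action and assessment rules. Unconditional strategies are free, conditional strategies with two images cost $d>0$, and all more elaborate strategies cost at least $d'>d$.

Results: Suppose that errors are rare and that execution errors, though present, are sufficiently rarer than assessment errors. We prove that defectors and integrated reciprocators can then form a locally stable mixture in which every other strategy is strictly selected against. In pairwise games this holds for $b/c>4$ on an explicit interval of $d$. In large groups it holds for every $b/c>1$ and a wide range of small $d$, if unanimous help creates indebtedness with a suitable probability. Defectors then have frequency of order $1/N$. In contrast, no mixture of cost-free second-order norms sustains cooperation strictly against mutants with finite memory.

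Discussion: Defectors make private opinions informative, and paying it forward keeps defectors at a stable frequency. Together they can take the place of gossip.

# 1 Introduction

Indirect reciprocity explains help among strangers through reputation (Nowak and Sigmund, 2005). Its classical stability results assume that everyone holds the same opinion of each individual (Ohtsuki and Iwasa, 2006). With private opinions, cooperation can still be stable if many people witness each act (Fujimoto and Ohtsuki, 2023) or if they gossip (Kawakatsu et al., 2024).

The hardest case is solitary observation, in which each act has a single silent witness (Okada et al., 2018). Murase and Hilbe (2024) proved that no cooperative norm is then evolutionarily stable. In a uniform population, a donor's opinion of a recipient says nothing about the witness's opinion, so helping at random does as well as discriminating. They left open whether a mixture of strategies can resist a rich set of mutants, including random cooperators.

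A candidate mixture comes from a separate line of work. Sasaki et al. (2024, 2025) introduced integrated reciprocators, who help anyone after being helped (upstream reciprocity) and otherwise help only the Good (downstream reciprocity). These coexist with defectors, which the authors regard as an evolutionary shield. Their analysis assumes public assessment, as do later studies of the two channels (Sasaki and Uchida, 2026; Dubey and Chakraborty, 2026). Sasaki et al. (2025) suggested that forwarding might protect against disagreement and posed private assessment as an open problem.

Joining these two questions requires more than accurate reputations. Under private assessment, the assessment rule belongs to the strategy. The rule that deters cheating must therefore also be the rule that best serves each observer.

Here we construct such a rule, assuming rare errors, visible indebtedness and costs that increase with complexity. We show that:

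(i) for $b/c>4$ and an explicit interval of complexity costs, the pairwise equilibrium of Sasaki et al. persists under solitary observation and strictly resists every other strategy (Theorem 1);

(ii) in large groups where forwarding follows unanimous help, the same stability is attainable for every $b/c>1$, with a defection rate as small as the order of the complexity cost (Theorem 2);

(iii) without complexity costs, mixtures of second-order norms cannot achieve this (Proposition 1).

The idea that defectors preserve discrimination is due to Lotem et al. (1999), whose defectors are unable to help. Heller and Mohlin (2018) obtain stable cooperation from privately sampled histories when some agents are committed to fixed strategies. In both models this variation is supplied from outside, whereas here selection maintains it. Generous Scoring (Schmid et al., 2021) needs no agreement among observers but leaves mutants neutral. Michel-Mata et al. (2024) sustain cooperation by tolerant aggregation of private observations, within specified families of strategies.

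Section 2 defines the model. Section 3 treats the residents and each class of mutants, and then proves the two theorems. Section 4 discusses the mechanism and its limits.

# 2 Materials and methods

## 2.1 Others-only public goods games and indebtedness

In each round, an infinite well-mixed population is divided at random into groups of size $N\ge2$. For each co-player, a donor either gives (C) or refuses (D). A gift costs $c/(N-1)$ and is worth $b/(N-1)$, where $b>c>0$. A withheld gift is saved, not reallocated. A player who receives each gift with probability $r$ and makes each gift with probability $a$ earns $br-ca$.

Each intended action is reversed with probability $\varepsilon<1/2$. An intended giving probability $\alpha$ thus becomes $T(\alpha)=\varepsilon+(1-2\varepsilon)\alpha$.

A player who received gifts from all co-players in the previous round is *indebted* ($s=1$) with probability $\lambda\in(0,1]$. In all other cases $s=0$. Her probability of being indebted is

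$$U(r)=\lambda r^{N-1}. \tag{1}$$

For $N=2$ and $\lambda=1$, being indebted simply means having been helped, as in Sasaki et al. (2024, 2025). As in their upstream check, the witness of a decision sees the donor's $s$.

## 2.2 Evolutionary strategies

There are three classes of strategies.

*Unconditional strategies* intend to give with a fixed probability and have no complexity cost. They include the cooperator X, the defector Y and all random cooperators.

*Two-image strategies* hold a private image, Good (G) or Bad (B), of each individual. The action rule $\sigma(s,m')\in[0,1]$ is the intended probability of giving to a recipient with image $m'$. The assessment rule $R(m,s,m',A)\in[0,1]$ is the probability of judging a donor Good, given her previous image $m$, her state $s$, the recipient's image $m'$ and her action $A$. Unless $\sigma$ is constant, the strategy costs $d>0$. We identify strategies that differ only by exchanging the names G and B.

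*Elaborate strategies* are all others, such as those with more images or longer memory. They cost at least $d'$, where $d'>d$ is arbitrary but fixed (cf. Abreu and Rubinstein, 1988). We grant them perfect knowledge of each recipient's strategy and let their behavior vary over time.

The integrated reciprocator $\mathrm Z_\varphi$ gives unless she is not indebted and regards the recipient as Bad. Table 1 shows her assessment rule. It combines the upstream check of Sasaki et al. (2024) with the Staying norm (Sasaki et al., 2017) and adds a forgiveness probability $\varphi$. We call the decisions in its first two rows *tests*.

**Table 1.** The new image that $\mathrm Z_\varphi$ assigns to a donor.

| Donor's state | Witness's image of recipient | Donor gives | Donor refuses |
|---|---|---|---|
| Indebted | Either | Good | Bad |
| Not indebted | Good | Good stays Good; Bad becomes Good with probability $\varphi$ | Bad |
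| Not indebted | Bad | Unchanged | Unchanged |

## 2.3 Population dynamics and image assessment

Each decision has one random witness, whose resulting image is reversed with probability $\mu\in(0,1/2)$. We use the standard infinite-population description of solitary observation, in which images are independent given the strategies of the individuals concerned.

Let $x_j$ be the frequency of strategy $j$, and let $g_{ij}$ be the probability that an $i$-player regards a $j$-player as Good. Let $\alpha^j_{sl}$ be the probability that a $j$-player in state $s$ intends to give to an $l$-player. Then

$$\dot g_{ij}=\mu+(1-2\mu)\,\mathbb E\big[R_i(m,s,m',A)\big]-g_{ij}. \tag{2}$$

In this expectation, $m=\mathrm G$ with probability $g_{ij}$, $s=1$ with probability $U(r_j)$, and the recipient has type $l$ with probability $x_l$, all independently. Given these, $m'=\mathrm G$ with probability $g_{il}$ and, independently, $A=\mathrm C$ with probability $T(\alpha^j_{sl})$. At any rest point, $\mu\le g_{ij}\le1-\mu$.

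Frequencies follow the replicator dynamics on a slower time scale (Hofbauer and Sigmund, 1998). We call a population *evolutionarily stable* if both of the following hold.

(S1) Its images are a linearly stable rest point of Eq. (2). With the images following this rest point, its frequencies are a linearly stable rest point of the replicator dynamics.

(S2) Every other strategy, when rare, earns strictly less than the residents at every rest point of the images held by it and of it. For time-varying strategies, this applies to the upper limit of the time-averaged payoff.

We write $\varepsilon=\kappa\mu$. A statement holds *for rare errors* if there is $\kappa_0>0$ such that, for each fixed $\kappa\in(0,\kappa_0)$, it holds for all sufficiently small $\mu>0$. These thresholds may depend on all the other parameters.

# 3 Results

## 3.1 Populations without diversity or without complexity costs

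A two-image strategy is *second-order* if $\sigma$ depends only on $m'$ and $R$ depends only on $(m',A)$. Part (a) below is the argument of Murase and Hilbe (2024), and it shows that visible indebtedness does not remove their obstacle. Part (b) answers their question on mixtures for second-order residents.

**Proposition 1.** *(a) No population consisting of a single unconditional or two-image strategy other than Y is evolutionarily stable.*

*(b) Suppose complexity is free. Consider finitely many second-order strategies, not all Y, that coexist with equal payoffs. Then either every rare mutant earns the same payoff, or some mutant with finitely many images earns more.*

*Proof.* (a) If the action rule ignores images, Y receives as much as a resident and pays no more. Otherwise, take a mutant that ignores images and copies the resident's giving probability in each state $s$. It has a rest point at which it is regarded exactly as residents are, and there it earns at least as much.

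(b) If no resident's action depends on images, Y earns more. So suppose some resident's action does.

Let a mutant intend to give to type $l$ with probability $\alpha_l$. By Eq. (2), its stationary image among $i$-players is affine in $\alpha$. The coefficient of $\alpha_l$ is $x_l$ times an affine function of $g_{il}$. With $n$ resident types, its payoff is therefore

$$K+\sum_l x_l\,\omega_l\,\alpha_l,\qquad \omega_l=\omega(g_{1l},\dots,g_{nl}),$$

for a constant $K$ and an affine function $\omega$. The same formula gives the residents' payoffs. If every $\omega_l$ vanishes, all mutants are neutral. Otherwise, a discriminating resident has $0<\alpha_l<1$ for every $l$, so the residents earn less than $K+\sum_l x_l\max(\omega_l,0)$.

A mutant can approach this bound. It keeps $M$ separate image tables for each resident assessment rule and passes each witnessed event to one table at random. Each table is a solitary observer. Its stationarity equation is a contraction with factor at most $1-2\mu$, so the tables provide independent samples with means $g_{il}$. The mutant gives when $\omega$, evaluated at the sample means, is positive. By the law of large numbers, its payoff tends to the bound as $M\to\infty$. ■

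## 3.2 Expected payoffs and replicator dynamics

Let $\mathrm Z_\varphi$ and Y have frequencies $z$ and $y=1-z$. Suppose first that there are no errors and that all images are accurate. Define

$$u=U(z),\quad v=U(zu),\quad t=z+yu,\quad S=z+yv,$$
$$F=u+\varphi z(1-u),\qquad V=bz(1-u). \tag{3}$$

A reciprocator is indebted with probability $u$ and tested with probability $t$. The corresponding probabilities for a defector are $v$ and $S$. A reciprocator wrongly held to be Bad is restored at rate $F$, and $V$ is the value of being thought Good by all reciprocators.

Before complexity costs, a reciprocator's advantage over a defector is

$$\Delta(z)=V-ct. \tag{4}$$

In Sections 3.2–3.4 we fix $\kappa>0$, a frequency $z\in(0,1)$ and a compact interval $I\subset(0,1]$, possibly a single point. Each lettered condition is required for all $\varphi\in I$, and all estimates are uniform on $I$ by compactness. The symbols in Eq. (3) always denote error-free values. The first condition is

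$$\Delta(z)=d,\qquad \Delta'(z)<0,\qquad F>z(1-u). \tag{A}$$

Let $p$ be the probability that a reciprocator regards a reciprocator as Bad, and $q$ the probability that she regards a defector as Good.

**Lemma 1.** *Under (A) and for small $\mu$, there is a mixture of $\mathrm Z_\varphi$ and Y that satisfies (S1) and depends smoothly on $(\varphi,\mu)$. Reciprocators have frequency $z+O(\mu)$, and $(p,q)=\mu(P,Q)+O(\mu^2)$, where*

$$SQ=1+\kappa[v+\varphi z(1-v)],\qquad [F-z(1-u)]P=1+\kappa t+y(1-u)Q. \tag{5}$$

*Proof.* A reciprocator's probability of being indebted solves $u_{\mathrm Z}=U\big(T(z[1-(1-u_{\mathrm Z})p])\big)$. For small $p$ this is a contraction, so its solution is unique and smooth.

To first order, she fails a test in three ways: by an execution error, by refusing a reciprocator whom she misjudges, or by refusing a defector whom the witness misjudges. Up to second-order terms in $(p,q,\mu)$, Eq. (2) reads

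$$\dot p=\mu+t\varepsilon+(1-u)(zp+yq)-Fp,$$
$$\dot q=\mu+[v+\varphi z(1-v)]\varepsilon-Sq. \tag{6}$$

At $\mu=0$, the origin is a rest point for every nearby frequency. Its eigenvalues are $z(1-u)-F<0$ and $-S<0$. The implicit function theorem gives a smooth stable branch, and Eq. (5) follows.

Along this branch, the payoff difference is $\Delta-d+O(\mu)$ in $C^1$ as a function of the frequency. Its simple zero therefore persists with negative slope. ■

Equations (4) and (6) show two roles of forwarding. First, it creates negative frequency dependence. With accurate images, a rule that ignores $s$ has advantage $z(b-c)(\alpha_{\mathrm Z}-\alpha_{\mathrm Y})-c\alpha_{\mathrm Y}$ over Y, which increases with $z$ wherever it is positive. Second, it damps disagreement. The damping rate $F-z(1-u)$ is at most $u$, so it cannot be positive unless donors are sometimes indebted.

## 3.3 Invasion of unconditional and elaborate strategists

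Let $f$ be a rare mutant's payoff minus a defector's payoff, before complexity costs. In the mixture of Lemma 1, defectors have $f=0$ and reciprocators have $f=d$ exactly.

Describe the mutant's conduct by $\alpha=(\alpha_{1\mathrm Z},\alpha_{1\mathrm Y},\alpha_{0\mathrm Z},\alpha_{0\mathrm Y})$. Accurate integrated reciprocity is $\alpha^*=(1,1,1,0)$. Let $\delta$ be the fraction of reciprocators who regard the mutant as Bad. Without errors, it is indebted with probability $u_\delta=U(z-z(1-u)\delta)$. Put

$$\Gamma(\delta)=-V\delta+cy(u-u_\delta)+c\delta\,\frac{u_\delta+\varphi z(1-u_\delta)}{1-(1-\varphi)\delta},$$
$$w=-\frac{\Gamma'(0)}{F}=\frac{d+cz(1-u)[1-\varphi-yU'(z)]}{F}. \tag{7}$$

As the next proof shows, $\Gamma$ bounds the gain from cheating and $w$ is the marginal net loss from failing a test. The second condition is

$$V<c,\qquad w>0,\qquad \Gamma(\delta)<0\quad\text{for }0<\delta\le1. \tag{B}$$

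**Lemma 2.** *Assume (A) and (B).*

*(i) For small $\mu$, every elaborate strategy and every unconditional strategy other than Y earns strictly less than the residents.*

*(ii) Rest points with $f\ge d$ satisfy $(\alpha,\delta)\to(\alpha^*,0)$ as $\mu\to0$.*

*(iii) Near $(\alpha^*,0)$, the stationary value of $f$ is a smooth function of $(\alpha,\varphi,\mu)$. At $\alpha^*$ and $\mu=0$, its gradient in $\alpha$ is*

$$\big(wuz,\ wuy,\ w(1-u)z,\ -c(1-u)y\big).$$

*Proof.* First let $\mu=0$. The mutant fails tests at rate

$$E=u_\delta[z(1-\alpha_{1\mathrm Z})+y(1-\alpha_{1\mathrm Y})]+(1-u_\delta)z(1-\alpha_{0\mathrm Z}).$$

Each failure forgoes a chance of restoration of at least $\varphi$. The mutant's restoration rate thus satisfies $F_{\rm mut}\le u_\delta+\varphi z(1-u_\delta)-\varphi E$. Hence

$$\dot\delta=(1-\delta)E-\delta F_{\rm mut}\ \ge\ [1-(1-\varphi)\delta]E-\delta[u_\delta+\varphi z(1-u_\delta)]. \tag{8}$$

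The mutant receives $V(1-\delta)$ more than a defector. It gives with probability $z+yu_\delta-E+y(1-u_\delta)\alpha_{0\mathrm Y}$. Since $d=V-ct$,

$$f-d=-V\delta+cy(u-u_\delta)+cE-cy(1-u_\delta)\alpha_{0\mathrm Y}. \tag{9}$$

Errors change $f$ and $\dot\delta$, as functions of $(\alpha,\delta)$, by $O(\mu)$ uniformly. Eliminating $E$ between Eqs. (8) and (9) gives

$$f-d\ \le\ \Gamma(\delta)-cy(1-u_\delta)\alpha_{0\mathrm Y}+\frac{c\,\dot\delta}{1-(1-\varphi)\delta}+O(\mu). \tag{10}$$

The term in $\dot\delta$ is the time derivative of a bounded function, because $\varphi>0$. Any conduct, even if it varies over time, therefore has long-run average $f\le d+O(\mu)<d'$. This excludes elaborate strategies.

At a rest point with $f\ge d$, Eq. (10) and (B) force $\delta\to0$ and $\alpha_{0\mathrm Y}\to0$. Equation (8) then forces $E\to0$. This proves (ii).

At $(\alpha^*,0)$ and $\mu=0$, we have $\partial\dot\delta/\partial\delta=-F$. The nearby rest point is thus unique and smooth, with $\delta=E/F$ to first order at $\mu=0$. Equation (9) becomes $f-d=-wE-cy(1-u)\alpha_{0\mathrm Y}$ to first order. This proves (iii).

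Finally, let the mutant give with constant probability $a$. At $\mu=0$, we have $E=(1-a)(z+yu_\delta)$ and $F_{\rm mut}\le a(z+yu_\delta)$. Every rest point then has $1-\delta\le a$, so

$$f=V(1-\delta)-ca\le(V-c)a.$$

At $a=0$, the only rest point is $\delta=1$, and it is nondegenerate. For $(a,\mu)$ near $(0,0)$, the rest point is therefore unique and smooth, with $\partial f/\partial a<0$. Since $a=0$ is Y itself and has $f=0$, we get $f<0$ for $a>0$ in this neighborhood. For the remaining $a$, the displayed bound and compactness give $f<0$ for small $\mu$. ■

## 3.4 Invasion of other action and assessment rules

Two-image mutants pay the same complexity cost as the reciprocators. Many of them also behave identically when there are no errors, so we must compare payoffs at order $\mu$.

Consider first the mutant $\mathrm Z_\psi$, which forgives with probability $\psi\in[0,1]$. Write $\mathbf e=(p',q')$ for a mutant's two error probabilities, and put $F_\psi=u+\psi z(1-u)$. The donors whom the mutant watches are residents, so the reasoning behind Eq. (6) gives, to first order,

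$$\dot p'=\mu+t\varepsilon+(1-u)(zp+yq')-F_\psi p',$$
$$\dot q'=\mu+[v+\psi z(1-v)]\varepsilon-Sq'.$$

The Jacobian in $\mathbf e$ is

$$M_\psi=\begin{pmatrix}-F_\psi&y(1-u)\\0&-S\end{pmatrix}.$$

It is invertible, so there is a smooth rest point $\mathbf e_\psi=\mu(P_\psi,Q_\psi)+O(\mu^2)$, where

$$SQ_\psi=1+\kappa[v+\psi z(1-v)],\qquad F_\psi P_\psi=1+\kappa t+(1-u)(zP+yQ_\psi). \tag{11}$$

In particular, $P_\varphi=P$ and $P_\psi>1$. By Lemma 2(iii), the first-order loss from these errors is proportional to

$$L(\psi)=wzP_\psi+cyQ_\psi.$$

Define positive weights by $(\ell_{\mathrm Z},\ell_{\mathrm Y})=-(wz,cy)M_\psi^{-1}$. Their ratio is

$$\theta_\psi=\frac{\ell_{\mathrm Z}}{\ell_{\mathrm Y}}=\frac{wzS}{y[cF_\psi+(1-u)wz]}. \tag{12}$$

It measures the stake in misjudging reciprocators relative to the stake in misjudging defectors. Differentiating Eq. (11) gives

$$L'(\psi)=z\ell_{\mathrm Y}\big[\kappa(1-v)-\theta_\psi(1-u)P_\psi\big]. \tag{13}$$

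The third condition is that $\kappa\le z$ and that, for all $\psi\in[0,1]$,

$$\theta_\psi u>\kappa v,\qquad \theta_\psi\kappa u<v,\qquad \theta_\psi(1-u)(y+z\kappa+zP)<z(1-v). \tag{C}$$

**Lemma 3.** *Assume (A)–(C). For small $\mu$, the maximum of $f$ over all two-image strategies and all their rest points is attained by exactly one strategy. It is $\mathrm Z_\psi$ at the rest point $\mathbf e_\psi$, where $\psi$ maximizes the strictly concave payoff*

$$J(\psi)=d-\mu(1-u)[L(\psi)-L(\varphi)]+O(\mu^2). \tag{14}$$

*The remainder estimate holds in $C^2[0,1]$.*

*Proof.* Strategies together with their rest points form a compact set, so a maximizer exists. It has $f\ge d$, since the resident is a candidate.

*Step 1: the action rule.* By Lemma 2(ii), a maximizer has $\alpha\to\alpha^*$ as $\mu\to0$. In particular,

$$\alpha_{0\mathrm Z}-\alpha_{0\mathrm Y}=[\sigma(0,\mathrm G)-\sigma(0,\mathrm B)](1-p'-q')\to1.$$

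After exchanging G and B if necessary, it follows that $p',q'\to0$.

The mutant's images of residents do not depend on its action rule, and $p',q'\ge\mu$. By Lemma 2(iii), $f$ is locally strictly increasing in $\sigma(1,\mathrm G)$, $\sigma(1,\mathrm B)$ and $\sigma(0,\mathrm G)$, and strictly decreasing in $\sigma(0,\mathrm B)$. The maximizer therefore uses the integrated action rule.

Its payoff is $\tilde f(\mathbf e)=f(1,1,1-p',q')$, whose gradient is $-(1-u)(wz,cy)+o(1)$. Since $\tilde f(p',q')\ge\tilde f(p,q)$ and $p,q=O(\mu)$, the mean value theorem yields

$$\mu\le p',q'\le O(\mu). \tag{15}$$

*Step 2: the assessment rule.* Let $R$ be the maximizer's rule. Put $\psi=R(\mathrm B,0,\mathrm G,\mathrm C)$, and let $R_\psi$ be the rule of $\mathrm Z_\psi$. For an observation $o=(m,s,m',A)$, let $\Pr_{\mathrm Z}(o)$ and $\Pr_{\mathrm Y}(o)$ be its probabilities when the maximizer watches a reciprocator and a defector, respectively.

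Write $\Phi_R(\mathbf e)$ for the velocity of $\mathbf e$ under rule $R$. Equation (2) is affine in $R$, so

$$0=\Phi_R(\mathbf e)=\Phi_{R_\psi}(\mathbf e)+(1-2\mu)\sum_o[R(o)-R_\psi(o)]\begin{pmatrix}-\Pr_{\mathrm Z}(o)\\ \Pr_{\mathrm Y}(o)\end{pmatrix}.$$

We have $\Phi_{R_\psi}(\mathbf e_\psi)=0$. Integrating derivatives along the segment from $\mathbf e_\psi$ to $\mathbf e$, and using Eq. (15), gives

$$\Phi_{R_\psi}(\mathbf e)=[M_\psi+O(\mu)](\mathbf e-\mathbf e_\psi),$$
$$\tilde f(\mathbf e)-\tilde f(\mathbf e_\psi)=-(1-u)[(wz,cy)+O(\mu)](\mathbf e-\mathbf e_\psi).$$

Eliminating $\mathbf e-\mathbf e_\psi$ yields the exact identity

$$\tilde f(\mathbf e)-\tilde f(\mathbf e_\psi)=K\sum_o[R(o)-R_\psi(o)]\big[\bar\theta\,{\Pr}_{\mathrm Z}(o)-{\Pr}_{\mathrm Y}(o)\big], \tag{16}$$

for some $K>0$ and $\bar\theta=\theta_\psi+O(\mu)$. The best judgment is thus decided by a likelihood ratio, as in hypothesis testing with finite memory (Hellman and Cover, 1970).

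The term for $(\mathrm B,0,\mathrm G,\mathrm C)$ vanishes by the choice of $\psi$. Table 2 lists the other fifteen observations. Its entries follow from Eq. (15) and $\varepsilon=\kappa\mu$.

**Table 2.** Likelihood ratios. A dot stands for either image. The last three ratios hold up to a factor $1+O(\mu)$.

| $(m,s,m',A)$ | $\Pr_{\mathrm Z}/\Pr_{\mathrm Y}$ | $R_\psi$ |
|---|---|---|
| (G,1,·,C), (G,0,G,C), (G,0,B,D) | order 1 over $O(\mu)$ | 1 |
| (G,0,B,C) | order $\mu$ over $O(\mu^2)$ | 1 |
| (B,1,·,D), (B,0,·,D) | $O(\mu)$ over order 1 | 0 |
| (B,0,B,C) | $O(\mu^2)$ over order $\mu$ | 0 |
| (B,1,·,C) | $\dfrac{up'}{v\varepsilon}\ge\dfrac{u}{\kappa v}$ | 1 |
| (G,1,·,D) | $\dfrac{u\varepsilon}{vq'}\le\dfrac{\kappa u}{v}$ | 0 |
| (G,0,G,D) | $\dfrac{(1-u)[z(\varepsilon+\mu P)+yq']}{(1-v)zq'}\le\dfrac{(1-u)(y+z\kappa+zP)}{z(1-v)}$ | 0 |

For small $\mu$, the second bracket in Eq. (16) is positive wherever $R_\psi=1$ and negative wherever $R_\psi=0$. This is immediate for the first four rows, and it is condition (C) for the last three. Any difference between $R$ and $R_\psi$ would make Eq. (16) negative, contradicting maximality. Hence $R=R_\psi$ and $\mathbf e=\mathbf e_\psi$.

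*Step 3: the forgiveness probability.* The function $J(\psi)=\tilde f(\mathbf e_\psi)$ is smooth in $(\psi,\varphi,\mu)$. It equals $d$ when $\mu=0$ and when $\psi=\varphi$. Taylor expansion in $\mu$ gives Eq. (14).

By Eq. (11), $Q_\psi$ is affine in $\psi$, and

$$F_\psi\,\partial_\psi P_\psi=z(1-u)\Big[\frac{\kappa y(1-v)}{S}-P_\psi\Big]<0,$$

because $\kappa\le z\le S$ and $P_\psi>1$. Differentiating again gives $F_\psi\,\partial_\psi^2P_\psi=-2z(1-u)\,\partial_\psi P_\psi>0$. Thus $L''>0$, and $J$ is strictly concave for small $\mu$. ■

In the following criterion, $L'(\varphi)$ means the derivative (13) at $\psi=\varphi$, when the resident is $\mathrm Z_\varphi$.

**Proposition 2.** *Assume (A)–(C) on $I$. Suppose that either $I=\{1\}$ and $L'(1)<0$, or $L'(\varphi)$ has strictly opposite signs at the two ends of $I$. Then for all small $\mu$, there is $\varphi\in I$ for which the mixture of $\mathrm Z_\varphi$ and Y is evolutionarily stable.*

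*Proof.* In the first case, Eq. (14) gives $J'(1)>0$. In the second, it gives $J'(\varphi)=0$ for some resident $\varphi\in I$, by the intermediate value theorem. In both cases, Lemma 3 makes the resident the unique best two-image strategy. Lemma 2(i) excludes the other mutants, and Lemma 1 gives (S1). ■

## 3.5 Stable coexistence in pairwise games

For $N=2$ and $\lambda=1$, the equation $\Delta=d$ becomes

$$(1-y)[(b-c)y-c]=d. \tag{17}$$

This is the equilibrium equation that Sasaki et al. (2025) obtained under public assessment. For $b>4c$, let $y_1$ be the smaller root of $(b-c)y-c=cy^2$, and let $y_2$ be the smaller root of $by(1-y)=c$.

**Theorem 1.** *Let $N=2$, $\lambda=1$ and $b>4c$. Let $d$ lie in the nonempty interval*

$$cy_1^2(1-y_1)<d<cy_2^2,$$

*and let $d'>d$. For rare errors in the sense of Section 2.3, the deterministic strategy $\mathrm Z_1$ and Y form an evolutionarily stable mixture under solitary observation. As $\mu\to0$, the frequency of defectors tends to the smaller root of Eq. (17).*

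For example, when $b=5$ and $c=1$, the interval contains $0.053\le d\le0.076$, and about 27% of the population are defectors.

*Proof.* We have $y_2<1/2$ and $(b-c)y_2-c=cy_2^2/(1-y_2)>cy_2^2$. So $y_2$ lies between the two roots of the equation defining $y_1$, and $y_1<y_2$.

The left side of Eq. (17) has positive derivative in $y$ on $[0,1/2]$. Its values at $y_1$ and $y_2$ are the two ends of the stated interval. The smaller root therefore satisfies $y_1<y<y_2$ and $\Delta'(z)<0$.

Take $I=\{1\}$. Then $u=z$, $v=z^2$, $F=t$ and $F-z(1-u)=z>0$, so (A) holds.

From $y<y_2$ we get $V=byz<c$, which is equivalent to $d<cy^2$. From $y_1<y<y_2$ we get $d>cy^2z$. Equation (7) now gives

$$0<w=\frac{d-cy^2z}{t}<\frac{cy^3}{t},\qquad \Gamma(\delta)=-\delta\,[d-cy^2z(1-\delta)].$$

So (B) holds.

The numbers $\theta_\psi$ lie in a compact subset of $(0,\infty)$ and do not depend on $\kappa$. For small $\kappa$, the first two inequalities in (C) therefore hold, and $L'(1)<0$ by Eq. (13).

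By continuity, it suffices to check the third inequality at $\kappa=0$. Since $F_\psi\ge z$ and $S\le t$, Eq. (12) gives $\theta_\psi\le wS/(cy)<y^2$. Equation (5) gives $zP=1+y^2/S\le1+y$. Hence

$$\theta_\psi(y+zP)<y^2(1+2y)<\tfrac12<z(1+z).$$

Multiplying by $y=1-u$ gives the third inequality, because $1-v=y(1+z)$. Proposition 2 applies. ■

## 3.6 Almost full cooperation for every benefit-to-cost ratio

Put $\gamma=c/b$ and $\Lambda=\ln[\lambda/(1-\gamma)]$. We require

$$0<\Lambda<1/\gamma. \tag{18}$$

For every $b>c$, this holds on an interval of values $\lambda\in(0,1]$. It holds with $\lambda=1$ whenever $b/c\ge1.36$.

**Theorem 2.** *Let $b>c$, and let $\lambda$ satisfy Eq. (18). For every sufficiently large group size $N=k+1$, and all $d$ and $d'$ with*

$$e^{-\sqrt k}\le\frac dc\le\frac{\gamma\Lambda}{2k},\qquad d'>d,$$

*the following holds for rare errors in the sense of Section 2.3. There is $\varphi\in(0,1)$ such that $\mathrm Z_\varphi$ and Y form an evolutionarily stable mixture under solitary observation.*

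*As $\mu\to0$, the frequency of defectors tends to a limit $y$, and the fraction of gifts withheld tends to at most $2y$. Moreover, $ky\to\Lambda$ as $N\to\infty$, uniformly in $d$.*

*Proof.* All limits in $k$ below are uniform over the stated range of $d$.

*Condition (A).* As $k\to\infty$,

$$\Delta(1-\xi/k)\to b(1-\lambda e^{-\xi})-c$$

in $C^1$ on compact sets of $\xi$. The limit has a zero with positive slope at $\xi=\Lambda$. Thus $\Delta(z)=d$ has a root with $\Delta'(z)<0$ and

$$ky\to\Lambda,\qquad u\to1-\gamma,\qquad yU'(z)\to(1-\gamma)\Lambda,\qquad v\le u^k\to0.$$

By Eq. (7), $w$ has the sign of $\varphi_0-\varphi$, where

$$\varphi_0=1-yU'(z)+\frac{d}{cz(1-u)}\ \to\ 1-(1-\gamma)\Lambda.$$

This limit lies in $[1-1/e,1)$, since $\lambda\le1$. At $\varphi=\varphi_0$, Eq. (18) gives

$$F-z(1-u)=u-(1-\varphi_0)z(1-u)\ \to\ (1-\gamma)(1-\gamma\Lambda)>0.$$

We can therefore fix $\zeta>0$ such that, for all large $k$ and all $\varphi\in[\varphi_0-\zeta,\varphi_0]$,

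$$\varphi\ge\tfrac12,\qquad 1-\varphi\ge\zeta,\qquad F-z(1-u)\ge\zeta.$$

So (A) holds on this range. By Eq. (5), $P$ is bounded there, independently of $k$ and of $\kappa\le1$.

*Condition (B).* Let $\varphi_0-\zeta\le\varphi<\varphi_0$, so that $w>0$. We have $V-c=d-cy(1-u)$. This is negative for large $k$, because $ky(1-u)\to\gamma\Lambda$.

To bound $\Gamma$, put $\eta=1-\varphi$ and $\delta_0=(1-\gamma)/2$. Since $u_\delta=u[1-(1-u)\delta]^k$, there is a constant $\beta>0$ with $u_\delta\le e^{-\beta k}$ for $\delta\ge\delta_0$.

The function $u-u_\delta$ is concave in $\delta$, vanishes at $0$, and exceeds $\delta_0$ at $\delta_0$ for large $k$. For $0<\delta\le\delta_0$, it follows that

$$\delta\le u-u_\delta\le\delta z(1-u)U'(z).$$

Using $1-\varphi z\ge\eta$ and $F\le1$, we obtain

$$u_\delta+\varphi z(1-u_\delta)=F-(1-\varphi z)(u-u_\delta)\le F(1-\eta\delta).$$

Substitution in Eq. (7) gives $\Gamma(\delta)\le-\delta Fw<0$.

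For $\delta\ge\delta_0$, use $V=d+c(z+yu)$ and $\varphi/(1-\eta\delta)\le1-\eta(1-\delta)$. These give

$$\frac{\Gamma(\delta)}{c}\le-\frac{\delta d}{c}-(1-\delta)(\delta z\eta-yu)+2u_\delta.$$

For large $k$, we have $\delta z\eta\ge yu$. The right side is then at most $-\delta_0e^{-\sqrt k}+2e^{-\beta k}<0$. So (B) holds.

*Condition (C) and the choice of $I$.* Since $v\to0$ and $P$ is bounded, we may also take $k$ so large that

$$u^2(1-v)>2Pv. \tag{19}$$

Now fix $k$ and $d$, and define

$$\chi(\varphi)=\frac{\theta_\varphi(1-u)P}{\kappa(1-v)}.$$

By Eq. (13), $L'(\varphi)$ has the sign of $1-\chi(\varphi)$. The function $\chi$ is continuous and vanishes at $\varphi_0$. For small $\kappa$, it exceeds $2$ at $\varphi_0-\zeta$.

Let $\varphi_1$ be the largest point below $\varphi_0$ with $\chi=2$. Let $\varphi_2$ be the first point above $\varphi_1$ with $\chi=1/2$. On $I=[\varphi_1,\varphi_2]$, we have $1/2\le\chi\le2$, and $L'(\varphi)$ has opposite signs at the two ends.

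Since $u\le F_\psi\le1$, Eq. (12) gives $u\le\theta_\psi/\theta_\varphi\le1/u$. For all $\varphi\in I$ and $\psi\in[0,1]$, therefore,

$$\frac{\kappa u(1-v)}{2P}\le\theta_\psi\le\frac{2\kappa}{u(1-u)}.$$

The lower bound and Eq. (19) give the first inequality in (C). The upper bound gives the other two for small $\kappa$. Proposition 2 now yields evolutionary stability.

Finally, the limiting fraction of gifts withheld is $y+zy(1-u)\le2y$. ■

**Remark.** For any $b>c$, any $\lambda$ satisfying Eq. (18) and any sufficiently small $d$, choose $k=\lfloor c\gamma\Lambda/(2d)\rfloor$. Theorem 2 then gives a stable population that withholds only a fraction $O(d)$ of gifts for rare errors. Group size enters the proof only through $U$. The theorem therefore also holds for pairwise games in which indebtedness follows help in each of the last $k$ rounds.

# 4 Discussion

The theorems show that cooperation can be strictly stable when no act has two witnesses and no opinion is ever communicated. Defectors give private opinions something to be right about: two observers agree because each has separately identified the recipient's strategy. Paying it forward supports defectors when they are rare, and it provides tests whose outcome does not depend on anyone's opinion of the recipient. Complexity costs let reciprocators and defectors earn equal payoffs while intermediate conditional strategies earn less.

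This agrees with the principle of Murase and Hilbe (2024) that stable cooperation needs correlated opinions. Here the only source of correlation is a diversity of strategies that selection itself maintains. The evolutionary shield of Sasaki et al. (2025) thus has an informational function, and their suggestion that forwarding protects against disagreement is confirmed by Eq. (6).

The assessment rule is not imposed on anyone. Each of its sixteen entries is uniquely optimal for the observer who uses it. The Staying judgment, for example, has a statistical explanation. An unindebted Bad donor who helps a Bad recipient is far more likely to be a defector who slipped than a reciprocator, so the observer does best to leave the image unchanged.

Group size need not erode integrated reciprocity. In Sasaki et al. (2025), any help triggers forwarding and reciprocators decline as $N$ grows. In the present game, where unanimous help is the trigger and withheld gifts are saved, defectors decline as $\Lambda/N$.

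The results have several limits. Stability is local, and a population of defectors is also stable, so the theorems do not explain how cooperation begins. The error thresholds are not uniform in $N$ and may be very small. The proof needs some execution error, because otherwise a single gift would prove that its donor is not a defector. We assume that indebtedness is visible to the witness and that every conditional strategy, including pure forwarding, pays at least $d$. The pairwise interval of costs is narrow and does not reach zero.

It remains open whether comparable stability is possible at substantial error rates, in finite populations, or when indebtedness is hidden.
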